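# A Shattering Criterion for Equal Strong and Semantic Secrecy Capacities of General Arbitrarily Varying Wiretap Channels and Their Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate that a general arbitrarily varying wiretap channel (GAVWC) loses when average error and strong secrecy are replaced by maximal error and security for every message distribution. Alphabets are at most exponential in the block length, encoders are randomized, and there is no common randomness. Boche, Cai, Chen and Geitz bounded the loss by the double-exponential growth rate of the number of attacks, assuming that nonzero transition probabilities are not too small. We replace this count by a shattering exponent. For every GAVWC, the exponent equals the supremum of the loss over all *minors*, which are the channels obtained by processing the input and the receiver's output and by discarding attacks or block lengths. There is one such exponent for mutual-information security and one for cryptographic semantic security. We recover the earlier bound without its assumption on transition probabilities. We also show that nothing is lost when the jammer and the eavesdropper are one adaptive player, for channels with arbitrary memory and at most exponentially many action sequences. Additional private observations of the jammer at rate $b$ cost at most $b$, and this bound is attained.

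## I. Introduction

Strong secrecy protects a uniformly distributed message, while semantic security protects a message of any distribution. Boche, Cai, Chen and Geitz [1] gave a sufficient condition for the two requirements to yield the same capacity on a GAVWC, and examples where the capacities differ. Their condition counts the adversary's strategies, so it fails for natural adaptive adversaries. This paper identifies the property of a family of attacks that actually causes a gap.

### A. Literature Review

For a single channel, expurgation turns a strongly secure code into a semantically secure one. This observation is due to Renes and Renner and to Hayashi and Matsumoto; see the account in [2], and [3] for quantum channels. Weak secrecy was upgraded to strong secrecy for memoryless channels in [4]. Semantic security for the wiretap channel of type II was obtained in [5], and covering numbers are used for one-shot compound wiretap channels in [6].

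Expurgation fails for large families, because each attack may expose different messages. In [1], messages are instead merged into random groups, in the spirit of Ahlswede's elimination technique [7]. Let $\mathcal W_n$ and $\mathcal V_n$ be the sets of main and wiretap channels at length $n$, and let $v_n$ be the least nonzero wiretap transition probability. If $\log\log v_n^{-1}=o(n)$, then [1, Theorems 1 and 3] give

$$C_{\text{a-str}}-C_{\text{m-mis}}\le \limsup_{n}\frac1n\log\log\max\{|\mathcal W_n|,|\mathcal V_n|,3\}. \tag{1}$$

The left side compares average error and strong secrecy with maximal error and mutual-information security. Two examples in [1] attain (1). In one the adversary reads a chosen small set of inputs, and in the other it erases such a set. To our knowledge, (1) is the best previous bound for general families.

### B. Connections to Cryptography

Semantic security was brought to wiretap channels by Bellare, Tessaro and Vardy [8]. In the game of [1], Alice and Bob face a selector who chooses the messages, a jammer James, and an eavesdropper Eve. The scenarios in which James and Eve are one player, with or without the selector, are left open there. Such a player jams according to what it has already heard. Its strategies are decision trees, of which there are double-exponentially many, so the right side of (1) is typically positive. Adversaries that both listen and jam have been studied on particular channels, for example in [9], [10].

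### C. Main Contributions

We answer three questions.

- *What causes a gap?* Theorem 1 computes the supremum of the gap over the minors of any GAVWC. It gives a necessary and sufficient condition for the channel and all its minors to have no gap. In this sense, approximate versions of the reading and erasing examples of [1] are the only obstructions.
- *How can the condition be checked?* Theorem 2 bounds the gap by the complexity of Eve's individual observations. It implies (1) with no assumption on $v_n$.
- *Does adaptivity create a gap?* Corollary 2 shows that it does not, provided James sees only what Eve sees and there are at most exponentially many action sequences.

We keep the random grouping of [1], [7]. The new step replaces the union bound over attacks by a proof that a failure of grouping produces a shattered configuration. It is modeled on the argument of Vapnik and Chervonenkis [11] and uses the lemma of Karpovsky and Milman [12].

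## II. Definitions

Logarithms are natural, $[d]=\{1,\dots,d\}$, $h$ is the binary entropy, and $\mathrm{SD}$ is total variation distance. For distributions $p_1,\dots,p_m$ on a finite set, $I_\pi(p_1,\dots,p_m)$ is the mutual information of the channel $j\mapsto p_j$ with prior $\pi$, and $\chi=\max_\pi I_\pi$. By concavity, the average of an optimal prior and the uniform prior satisfies

$$\pi_j\ge \frac1{2m}\ \text{ for all } j,\qquad I_\pi\ge \frac\chi2. \tag{2}$$

A GAVWC $\mathcal G$ specifies, for each $n$ in an infinite set of block lengths, a nonempty set $\mathcal G_n$ of *attacks*. An attack is a pair of channels $W:\mathcal X_n\to\mathcal Y_n$ and $V:\mathcal X_n\to\mathcal Z_n$. The alphabets have size at most $e^{c_0n}$ for some constant $c_0$, but $\mathcal G_n$ may be infinite. Eve knows the attack, and Alice and Bob do not.

A *code* $(P_u,\mathcal D_u)_{u\in[M]}$ consists of input distributions $P_u$ and disjoint decoding sets $\mathcal D_u\subseteq\mathcal Y_n$. The error of message $u$ is $1-P_uW(\mathcal D_u)$. For nonempty $G\subseteq[M]$, put

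$$P_G=\frac1{|G|}\sum_{u\in G}P_u,\qquad \mathcal D_G=\bigcup_{u\in G}\mathcal D_u.$$

**Definition 1.** A rate $R\ge0$ is achievable if, for every $\lambda>0$ and all large $n$, some code with $M\ge e^{nR}$ has error and leakage at most $\lambda$ under every attack. The suprema of achievable rates are named as follows, where $U$ is a uniform message.

| Capacity | Error | Leakage |
|---|---|---|
| $C_{\text{a-weak}}$ | average | $I(U;Z)/n$ |
| $C_{\text{a-str}}$ | average | $I(U;Z)$ |
| $C_{\text{m-mis}}$ | maximal | $\chi(P_1V,\dots,P_MV)$ |
| $C_{\text{m-sem}}$ | maximal | $\max_{u,u'}\mathrm{SD}(P_uV,P_{u'}V)$ |

The last leakage is within a factor of two of the cryptographic semantic advantage [8, Theorem 4.1], so it defines the same capacity.

**Definition 2.** A *minor* $\mathcal H\preceq\mathcal G$ is a GAVWC obtained as follows. Keep infinitely many block lengths. For each of them, choose a nonempty subset of $\mathcal G_n$, a channel $T_n$ from a new input alphabet into $\mathcal X_n$, and a map $\psi_n$ on $\mathcal Y_n$. Replace each retained attack $(W,V)$ by $(T_nW\psi_n,\,T_nV)$.

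In particular, $\mathcal G$ is a minor of itself.

A *configuration of size $d$* is a code $(P_i,\mathcal D_i)_{i\in[d]}$ together with a reference input distribution $Q$. Fix $0<\epsilon\le\gamma<1$. We say that an attack $(W,V)$

- *spares* $i$ if $P_iW(\mathcal D_i)\ge1-\epsilon$ and $D(P_iV\|QV)\le\epsilon$;
- *erases* $S\subseteq[d]$ if $P_iW(\mathcal D_{[d]})\le1-\gamma$ for all $i\in S$;
- *separates* nonempty disjoint sets $S_1,\dots,S_m$ if $\chi(\Phi_1V,\dots,\Phi_mV)\ge\gamma$ for all choices of $\Phi_j\in\mathrm{conv}\{P_i:i\in S_j\}$.

**Definition 3.** Consider a labeling $[d]\to\{0,1,\dots,m\}$ with classes $S_0,\dots,S_m$. An attack *realizes* it if the attack spares every $i\in S_0$ and

- for $m=1$, erases $S_1$;
- for $m\ge2$, separates $S_1,\dots,S_m$ whenever these are all nonempty.

The configuration is *$m$-shattered* if every such labeling is realized by some attack. For $L\ge2$, let $\Delta_n(L,\gamma,\epsilon)$ be the largest size of a configuration that is $m$-shattered by $\mathcal G_n$ for some $m\in[L]$.

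Spared indices have nonempty decoding sets, so $1\le\Delta_n\le|\mathcal Y_n|$. A realized labeling remains realized when indices are deleted from the configuration.

**Definition 4.** For a sequence $L_n\ge2$, consider

$$\sup_{0<\gamma<1}\ \inf_{0<\epsilon\le\gamma}\ \limsup_n\frac1n\log\Delta_n(L_n,\gamma,\epsilon).$$

Denote this number by $\kappa_{\rm sem}$ when $L_n=2$, and by $\kappa_\delta$ when $L_n=\lceil e^{\delta n}\rceil$. Put $\kappa_{\rm mis}=\lim_{\delta\downarrow0}\kappa_\delta$.

Since $\Delta_n$ is nondecreasing in $L$, we have $0\le\kappa_{\rm sem}\le\kappa_{\rm mis}\le\kappa_\delta$.

## III. Main Results

**Theorem 1.** *For every GAVWC $\mathcal G$,*

$$\sup_{\mathcal H\preceq\mathcal G}\big[C_{\text{a-str}}(\mathcal H)-C_{\text{m-mis}}(\mathcal H)\big]=\kappa_{\rm mis}(\mathcal G),$$

$$\sup_{\mathcal H\preceq\mathcal G}\big[C_{\text{a-str}}(\mathcal H)-C_{\text{m-sem}}(\mathcal H)\big]=\kappa_{\rm sem}(\mathcal G).$$

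*In particular, $C_{\text{a-str}}=C_{\text{m-mis}}$ holds for $\mathcal G$ and all its minors if and only if $\kappa_{\rm mis}(\mathcal G)=0$.*

The proof is in Appendix C.

To bound the exponents, choose for each attack any joint channel $\Gamma(y,z|x)$ with marginals $W$ and $V$. The matrix $\Gamma(\cdot,z|\cdot)\in\mathbb R^{\mathcal Y_n\times\mathcal X_n}$ is called its *slice* at $z$. A very large number of attacks can be assembled from few slices.

**Theorem 2.** *Suppose that every slice of every attack in $\mathcal G_n$ is a nonnegative multiple of a value of one of $N_n$ polynomial maps $\mathbb R^{r_n}\to\mathbb R^{\mathcal Y_n\times\mathcal X_n}$ of degree at most $n$. For $r_n=0$, these maps are fixed matrices. Let*

$$\rho=\limsup_n\frac1n\log(1+r_n+\log N_n).$$

*Then $\kappa_{\rm mis}\le\rho$, and*

$$0\le C_{\text{a-str}}-C_{\text{m-mis}}\le\rho,\qquad 0\le C_{\text{a-weak}}-C_{\text{m-sem}}\le\rho. \tag{3}$$

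The proof is in Appendix D.

**Corollary 1.** *For every GAVWC, $\kappa_{\rm mis}$ is at most the right side of (1). Hence (1) holds with no assumption on $v_n$.*

This follows by taking $\Gamma(y,z|x)=W(y|x)V(z|x)$, $r_n=0$ and $N_n=|\mathcal W_n||\mathcal V_n||\mathcal Z_n|$.

For the third question, define an *interactive channel* as follows. Alice chooses $x\in\mathcal X_n$, and transmission proceeds in finitely many rounds. In round $t$, James chooses an action $s_t$. The channel then emits $z_t$, seen by both Eve and James, and a hint $o_t$, seen by James alone. After the last round Bob receives $y$. Each emission may depend arbitrarily on $x$ and on everything that preceded it. The sets $\mathcal S_n,\mathcal Z_n,\mathcal O_n$ of complete sequences $\mathbf s,\mathbf z,\mathbf o$ have at most exponential size.

The attacks are the strategies $s_t=\sigma_t(z^{t-1},o^{t-1})$, and Eve's output is $\mathbf z$. Randomized strategies whose coins Eve knows are no stronger. If there are no hints, James and Eve are the same player. The maximal-error and semantic criteria also give this player the role of the selector.

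**Corollary 2.** *For an interactive channel, both differences in (3) are at most $b=\limsup_n\frac1n\log|\mathcal O_n|$. In particular, without hints,*

$$C_{\text{a-str}}=C_{\text{m-mis}}\quad\text{and}\quad C_{\text{a-weak}}=C_{\text{m-sem}}. \tag{4}$$

*Equation (4) also holds for a memoryless channel $\Gamma_s(y,z|x)$ with finite alphabets and an arbitrary, possibly infinite, state set, when James chooses each state from Eve's past outputs.*

*Proof.* Let $\Lambda_{\mathbf s,\mathbf z,\mathbf o}(y,x)$ be the product of the channel's transition probabilities along a complete history. It does not depend on the strategy. The slice of a strategy $\sigma$ at $\mathbf z$ is $\sum_{\mathbf o}\Lambda_{\sigma(\mathbf z,\mathbf o),\mathbf z,\mathbf o}$. There are at most $|\mathcal Z_n||\mathcal S_n|^{|\mathcal O_n|}$ such matrices, so Theorem 2 applies with $\rho\le b$.

In the memoryless case, a slice has entries $\prod_t\Gamma_{s_t}(y_t,z_t|x_t)$. All slices are therefore values of one polynomial map of degree $n$ in $n|\mathcal X||\mathcal Y|$ variables, and $\rho=0$. ∎

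**Example 1.** The bound $b$ is attained. Let $\mathcal X_n=\mathbb F_{2^n}$ and $\ell=\lfloor\alpha n\rfloor$, where $0<\alpha<1$. The channel shows a uniform $\theta\in\mathbb F_{2^n}$ to Eve and James, and gives James the first $\ell$ bits of $\theta x$ as a hint. James then names a word. Bob receives an erasure if that word is $x$, and receives $x$ otherwise.

Eve learns nothing, and the identity code has average error at most $2^{\ell-n}$. Thus $C_{\text{a-str}}=C_{\text{a-weak}}=\log2$.

A code with $J\ge2$ messages has a decoding set $\mathcal D\subseteq\mathcal X_n$ with $|\mathcal D|\le2^n/(J-1)$. Let James name an element of $\mathcal D$ that matches his hint, if there is one. This message is decoded correctly only if another element of $\mathcal D$ has the same hint as $x$, which has probability at most $|\mathcal D|2^{-\ell}$. Maximal error $\lambda$ therefore forces $J\le1+2^{n-\ell}/(1-\lambda)$. By Corollary 2, both gaps equal $\alpha\log2=b$.

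If the hint is also shown to Eve, both gaps vanish, although $\mathcal W_n$ is unchanged. By Corollary 1 applied to the first version, the right side of (1) is still at least $b$.

**Example 2.** The two values in (4) can differ. Let $W$ be noiseless on $\{0,1\}^n$, and let $V$ show $x$ with probability $n^{-1/2}$ and an erasure otherwise. The identity code gives $C_{\text{m-sem}}=\log2$. Every code has $I(U;Z)=n^{-1/2}I(U;X)$, so Fano's inequality gives $C_{\text{a-str}}=C_{\text{m-mis}}=0$.

Consequently, the equality $C_{\text{m-mis}}=C_{\text{m-sem}}$ asserted in [1, Corollary 1] does not hold for all GAVWCs. Its proof bounds the mutual information by $2\epsilon\log(|\mathcal Z_n|/\epsilon)$, which need not vanish with the distinguishing advantage $\epsilon$. This is why we treat the two criteria separately.

The upper bounds in Theorem 1 rest on two lemmas. The first builds a code that is secure on every small set of messages.

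**Lemma 1.** *Let $0<\epsilon\le\gamma<1$, let $L\ge2$ be an integer, and let $\Delta=\Delta_n(L,\gamma,\epsilon)$. Suppose a code with $M\ge2$ messages has average error and $I(U;Z)$ at most $\epsilon/4$ under every attack. Put*

$$k=\lceil4\epsilon^{-2}\log^3M\rceil,\qquad \nu=2\Delta+\lceil24L\log M\rceil,\qquad K=k\nu,$$

*and assume $M\ge8LK/\gamma$. Then there are $J=\lfloor M/K\rfloor$ disjoint $K$-sets $G_j\subseteq[M]$ with the following property. Under every attack, the code $(P_{G_j},\mathcal D_{G_j})_{j\in[J]}$ has maximal error at most $3\gamma$, and any $L$ or fewer of the distributions $P_{G_j}V$ have $\chi\le8\gamma$.*

The second extends security from small sets to all messages.

**Lemma 2.** *Let $2\le L\le J$. If any $L$ or fewer of the distributions $p_1,\dots,p_J$ have $\chi\le\eta$, then*

$$\chi(p_1,\dots,p_J)\le32\,\eta\,\frac{\log 2J}{\log L}.$$

## IV. Concluding Remarks and Discussions

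### A. Comparison of capacity results with different criteria

The bound (1) is tight for some channels. The exponents in Theorem 1 are tight for every channel once its minors are included. Minors cannot be omitted from this statement: giving Alice the option of a secure noiseless link of higher rate closes the gap but leaves every shattered configuration in place. For a single channel, the exponents are therefore upper bounds. Our codes are existential, and we compare capacities without giving formulas for them.

### B. Insights into cryptographic problems

Example 1 shows that secrecy can protect reliability. When James sees only what Eve sees, a secure code denies him the information he would need to target a particular message. When he has private observations, the same main channels can produce a gap. For this reason Definition 3 treats the two channels of an attack jointly.

## Appendix A: Proof of Lemma 1

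We use two known facts.

**Sampling** [13]. Let a function on a finite set take values in an interval of length $\omega$. Its mean over a uniformly random $k$-subset exceeds its overall mean by more than $t$ with probability at most $e^{-2kt^2/\omega^2}$. The same holds for downward deviations. With our $k$, for $\omega\le\log M$ and $t\ge\epsilon/2$, this probability is at most $M^{-2}$.

**Karpovsky–Milman lemma** [12]. If $\mathcal F\subseteq\{0,\dots,m\}^d$ does not show all $(m+1)^{\Delta+1}$ patterns on any set of $\Delta+1$ coordinates, then

$$|\mathcal F|\le\sum_{i=0}^{\Delta}\binom di m^{d-i}. \tag{5}$$

Fix $m\in[L]$. Call a tuple $(G_1,\dots,G_m)$ of disjoint $K$-subsets of $[M]$ *bad* if some attack satisfies

$$P_{G_1}W(\mathcal D_{G_1})<1-3\gamma\quad(m=1),\qquad \chi(P_{G_1}V,\dots,P_{G_m}V)>8\gamma\quad(m\ge2).$$

Let $\theta_m$ be the probability that a uniformly random tuple is bad. We will show that $\theta_m\le2M^{-2L}$.

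Put $d=(m+1)\nu$, so that $dk\le M/4$. Choose disjoint $k$-sets $E_1,\dots,E_d\subseteq[M]$, called cells, uniformly at random. Consider the configuration $(P_{E_i},\mathcal D_{E_i})_{i\in[d]}$ with reference $Q=P_{[M]}$.

Fix a *balanced* labeling, meaning one whose classes all have size $\nu$, and let $G_j$ be the union of the cells labeled $j$. Then $(G_1,\dots,G_m)$ is a uniformly random tuple. Condition on a bad value of it, and fix an attack $(W,V)$ witnessing this. Under the conditioning, the cells labeled $0$ are drawn uniformly from

$$\mathcal R=[M]\setminus(G_1\cup\dots\cup G_m),\qquad |\mathcal R|\ge M/2.$$

Independently, each $G_j$ with $j\ge1$ is split uniformly into its cells. We show that the fixed attack realizes the labeling with conditional probability at least $1/2$.

*Sparing.* The functions $1-P_uW(\mathcal D_u)$ and $D(P_uV\|QV)$ of $u$ take values in $[0,\log M]$, the second because $Q\ge P_u/M$. Their means over $[M]$ are at most $\epsilon/4$, so their means over $\mathcal R$ are at most $\epsilon/2$. For a cell labeled $0$, both cell means are at most $\epsilon$, except with probability $2M^{-2}$. In that case the cell is spared, by convexity of divergence.

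*Erasing, for $m=1$.* The decoding sets are disjoint, so

$$\mathbb E\,P_{G_1}W(\mathcal D_{G_0})\le K/|\mathcal R|\le\gamma/4.$$

Hence $P_{G_1}W(\mathcal D_{G_0})\le\gamma$ with probability at least $3/4$. Given such a $G_0$, the function $u\mapsto P_uW(\mathcal D_{G_0\cup G_1})$ has mean at most $1-2\gamma$ over $G_1$. Its mean over a cell labeled $1$ is at most $1-\gamma$, except with probability $M^{-2}$. If this holds for all such cells, the attack erases $S_1$.

*Separating, for $m\ge2$.* Let $p_j=P_{G_j}V$ and choose $\pi$ as in (2), so that $I_\pi(p_1,\dots,p_m)\ge4\gamma$. Put

$$\bar p=\sum_j\pi_jp_j,\qquad a_j(z)=\log\Big(\frac12+\frac{p_j(z)}{2\bar p(z)}\Big),$$

with $a_j(z)=0$ where $\bar p(z)=0$. Then $\sum_j\pi_je^{a_j(z)}=1$, and $a_j$ takes values in an interval of length $\log4m\le\log M$. For any distributions $p_1',\dots,p_m'$, the variational bound of [14] gives

$$I_\pi(p_1',\dots,p_m')\ge\sum_j\pi_j\langle p_j',a_j\rangle. \tag{6}$$

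Indeed, the difference is the average divergence between the true posterior and $(\pi_je^{a_j(z)})_j$. Since $a_j\ge\frac12\log(p_j/\bar p)$, the right side of (6) is at least $2\gamma$ when $p_j'=p_j$.

Each cell $E_i$ labeled $j$ satisfies

$$\langle P_{E_i}V,a_j\rangle\ge\langle p_j,a_j\rangle-\gamma,$$

except with probability $M^{-2}$. If all these inequalities hold, they also hold for mixtures within each class. Then (6) shows that the attack separates the classes.

In both cases the conditional failure probability is at most $1/4+2dM^{-2}\le1/2$.

*Counting.* Each balanced labeling is thus realized with probability at least $\theta_m/2$. There are at most $(d+1)^m\le M^m$ vectors of class sizes, and the balanced one is the most frequent. Hence, for some choice of cells, at least a fraction $\theta_m/(2M^m)$ of all labelings is realized.

No $\Delta+1$ indices of this configuration are $m$-shattered. Dividing (5) by $(m+1)^d$ gives

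$$\frac{\theta_m}{2M^m}\le\Pr\Big\{\mathrm{Bin}\Big(d,\frac1{m+1}\Big)\le\Delta\Big\}\le e^{-\nu/8}\le M^{-3L}.$$

The middle step is the Chernoff bound, since the binomial has mean $\nu\ge2\Delta$. Therefore $\theta_m\le2M^{-2L}$.

Finally, choose $J$ disjoint $K$-sets uniformly at random. The probability that some tuple of at most $L$ of them is bad is at most $\sum_{m\le L}J^m\theta_m\le2LM^{-L}<1$. Any choice without a bad tuple proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\phi(t)=t\log t-t+1$. For $B>1$ and $t\ge0$, define

$$\phi_B(t)=\sup_{a\le\log B}(at-e^a+1)=1+t\log B-\int_0^{\min(t,B)}\log\frac B\tau\,d\tau. \tag{7}$$

Thus $\phi_B=\phi$ on $[0,B]$, and $\phi_B'(t)=\log\min(t,B)$.

Choose $\pi$ on $[J]$ as in (2), and put $q=\sum_j\pi_jp_j$, so that $p_j\le2Jq$. As in contrastive bounds on mutual information [15], draw $j_1,\dots,j_L$ independently from $\pi$. Their empirical distribution is a prior on at most $L$ indices, so its mutual information is at most $\eta$. Taking expectations, and using symmetry and then convexity, we obtain

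$$\eta\ge\mathbb E\,D\Big(p_{j_1}\Big\|\frac1L\sum_{l=1}^Lp_{j_l}\Big)\ge\sum_j\pi_jD\Big(p_j\Big\|\frac1Lp_j+\Big(1-\frac1L\Big)q\Big).$$

The last divergence equals $\sum_zq(z)f(p_j(z)/q(z))$, where

$$f(t)=t\log\frac t{w(t)}-t+w(t),\qquad w(t)=1+\frac{t-1}L.$$

We have $f(1)=f'(1)=0$ and $f''(t)=(1-1/L)^2/(t\,w(t)^2)$. This second derivative is positive everywhere and at least $1/(16t)$ for $t\le L$. Hence $f\ge\phi_L/16$.

Comparing first derivatives gives $\phi(t)\le\frac{\log2J}{\log L}\phi_L(t)$ for $0\le t\le2J$. Consequently,

$$\frac\chi2\le I_\pi=\sum_{j,z}\pi_jq(z)\,\phi\Big(\frac{p_j(z)}{q(z)}\Big)\le16\,\eta\,\frac{\log2J}{\log L}.\qquad∎$$

## Appendix C: Proof of Theorem 1

Fix $\delta>0$. For mutual-information security, let $L_n=\lceil e^{\delta n}\rceil$ and $\kappa=\kappa_\delta$. For semantic security, let $L_n=2$ and $\kappa=\kappa_{\rm sem}$. We use

$$\tfrac12\mathrm{SD}(p,p')^2\le\chi(p,p')\le\mathrm{SD}(p,p')\log2. \tag{8}$$

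The first inequality follows from Pinsker's inequality. The second holds because the channel with rows $p,p'$ is a degraded version of a binary erasure channel with erasure probability $1-\mathrm{SD}(p,p')$.

### A. Upper bounds

A shattered configuration $(P_i,\mathcal D_i,Q)$ of a minor gives the shattered configuration $(P_iT_n,\psi_n^{-1}(\mathcal D_i),QT_n)$ of $\mathcal G$. The exponents therefore do not increase on passing to a minor, and it suffices to bound the gap of an arbitrary GAVWC by its own exponent.

We show that this gap is at most $\kappa+3\delta$. This is trivial unless there is a rate with $\kappa+3\delta<R<C_{\text{a-str}}$. Fix such an $R$ and any $\gamma\in(0,1)$. Choose $\epsilon\le\gamma$ such that $\Delta_n(L_n,\gamma,\epsilon)\le e^{n(\kappa+\delta)}$ for all large $n$.

For all large $n$, there is a code with $M\ge e^{nR}$ messages whose average error and $I(U;Z)$ are at most $\epsilon/4$. At least half of its decoding sets are nonempty, so $M\le2e^{c_0n}$. In Lemma 1 we then have, for large $n$,

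$$K\le e^{n(\kappa+2\delta)},\qquad M\ge8L_nK/\gamma.$$

The lemma gives a code with $J\ge\max\{L_n,e^{n(R-\kappa-3\delta)}\}$ messages and maximal error at most $3\gamma$.

If $L_n=2$, its semantic leakage is at most $4\sqrt\gamma$ by (8). If $L_n=\lceil e^{\delta n}\rceil$, its mutual-information leakage is at most $256\gamma(c_0+1)/\delta$ for large $n$, by Lemma 2. Since $\gamma$ is arbitrary and $\delta$ is fixed, the rate $R-\kappa-3\delta$ is achievable. Now let $R\uparrow C_{\text{a-str}}$ and then $\delta\downarrow0$.

### B. Lower bounds

Both suprema are nonnegative, since a minor with one input letter has all capacities zero. Fix $\gamma$ and suppose that

$$\kappa'=\inf_\epsilon\limsup_n\frac1n\log\Delta_n(L_n,\gamma,\epsilon)>0.$$

A diagonal choice gives an infinite set of block lengths, numbers $\epsilon_n\to0$, and $m_n$-shattered configurations for $(\gamma,\epsilon_n)$. Here $m_n\le L_n$, and the sizes $d_n$ satisfy $\liminf\frac1n\log d_n\ge\kappa'$. We write $m,d$ for $m_n,d_n$.

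Define a minor $\mathcal H$ on these block lengths. Its input alphabet is $[d]$, and $T_n(\cdot|i)=P_i$. The map $\psi_n$ sends $\mathcal D_i$ to $i$ and all other outputs to an erasure symbol. For each labeling with at most $d/n^2$ nonzero labels, retain one attack that realizes it.

*Strong secrecy.* The identity code has average error at most $\epsilon_n+n^{-2}$. Given $U\in S_0$, its leakage is at most $\max_{i\in S_0}D(P_iV\|QV)\le\epsilon_n$. Revealing to Eve whether $U\in S_0$ therefore gives

$$I(U;Z)\le h(n^{-2})+n^{-2}\log d+\epsilon_n\to0.$$

Hence $C_{\text{a-str}}(\mathcal H)\ge\kappa'$.

*The stronger criteria.* Take any code for $\mathcal H$ with more than $L_nn^2$ messages and maximal error at most $\lambda$. Put $\beta=\lambda+\epsilon_n$ and assume $\beta<1$. At least $mn^2$ decoding sets omit the erasure symbol. Let $S_1,\dots,S_m\subseteq[d]$ be the $m$ smallest of these, with input distributions $\Phi_1,\dots,\Phi_m$. Their total size is at most $d/n^2$.

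Under the attack for the all-zero labeling, each input is received unchanged with probability at least $1-\epsilon_n$. Thus $\Phi_j(S_j)\ge1-\beta$, and every $S_j$ is nonempty. Now apply the retained attack for the labeling whose nonzero classes are $S_1,\dots,S_m$.

If $m=1$, the first message is erased with probability at least $(1-\beta)\gamma$. Hence $\lambda\ge(1-\beta)\gamma$.

If $m\ge2$, write $\Phi_j=(1-\beta)\Phi_j'+\beta\Phi_j''$ with $\Phi_j'$ supported on $S_j$. Let $\Xi$ indicate which component is used; it is independent of the message. By separation, some random message $\tilde U$ on $[m]$ has

$$I(\tilde U;Z)\ge I(\tilde U;Z|\Xi)-H(\Xi)\ge(1-\beta)\gamma-h(\beta).$$

If $\lambda$ is small enough in terms of $\gamma$ and $n$ is large, the first case is impossible and the second gives leakage at least $\gamma/2$. For $L_n=\lceil e^{\delta n}\rceil$, it follows that $C_{\text{m-mis}}(\mathcal H)\le\delta$. For $L_n=2$, (8) gives $C_{\text{m-sem}}(\mathcal H)=0$.

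Taking the supremum over $\gamma$, the two suprema in the theorem are at least $\kappa_\delta-\delta$ and $\kappa_{\rm sem}$, respectively. Let $\delta\downarrow0$. ∎

## Appendix D: Proof of Theorem 2

Assume $\rho<\infty$. Given linear functionals $\ell_1,\dots,\ell_d$ on matrices, let $\mathcal A$ be the family of sets

$$\{i:\ell_i(\Lambda)>\tau\},\qquad \Lambda\text{ a slice},\ \tau\ge0.$$

Warren's theorem [16] states that $d\ge v$ real polynomials of degree at most $n$ in $v$ variables have at most $(4end/v)^v$ sign patterns without zeros. For $d<v$ there are at most $2^v$ such patterns.

Treat $\tau$ as one more variable. A positive scalar factor of $\Lambda$ can be absorbed into $\tau$, and a slight increase of $\tau$ removes all ties without changing the set. Hence $|\mathcal A|\le N_n(4end)^{r_n+1}$. For $d\le2e^{c_0n}$, this gives

$$\log|\mathcal A|\le e^{n(\rho+o(1))}. \tag{9}$$

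### A. The bound on $\kappa_{\rm mis}$

Let $\epsilon\le\gamma^2/4$, and take an $m$-shattered configuration of size greater than $m$. After deleting at most $m$ indices, its size is $d=(m+1)\nu$ with $\nu\ge1$. Define

$$\ell_i(\Lambda)=\sum_x\sum_yP_i(x)\Lambda(y,x),$$

where $y$ ranges over $\mathcal D_{[d]}$ if $m=1$, and over $\mathcal Y_n$ if $m\ge2$.

**Claim.** For every balanced labeling there are $j\in[m]$ and $F\in\mathrm{conv}\{\mathbf 1_A:A\in\mathcal A\}$ such that

$$F_i-F_{i'}\ge\frac{\gamma}{8m}\qquad\text{for all } i\in S_0,\ i'\in S_j. \tag{10}$$

To prove the claim, fix an attack realizing the labeling, and put $p_i=P_iV$ and $q=QV$.

*Case $m=1$.* Let $t_i(z)\le p_i(z)$ be the value of $\ell_i$ on the slice at $z$. Set

$$F_i=\sum_z\min\{t_i(z),q(z)\}=\sum_zq(z)\int_0^1\mathbf 1\{t_i(z)>\tau q(z)\}\,d\tau.$$

The second expression places $F$ in the required convex hull. An erased index has $F_i\le\sum_zt_i(z)\le1-\gamma$. By Pinsker's inequality, a spared index has

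$$F_i\ge1-\mathrm{SD}(p_i,q)-\sum_z\big(p_i(z)-t_i(z)\big)\ge1-\sqrt{\epsilon/2}-\epsilon\ge1-\frac{7\gamma}8.$$

This proves (10).

*Case $m\ge2$.* Put $B=2m$ and

$$F_i=\frac1B\sum_zq(z)\int_0^B\mathbf 1\{p_i(z)>\tau q(z)\}\log\frac B\tau\,d\tau.$$

Since $\int_0^B\log(B/\tau)\,d\tau=B$, the vector $F$ lies in the convex hull. Define the truncated divergence

$$D_B(p\|q)=\sum_z\sup_{a\le\log B}\big[a\,p(z)-(e^a-1)q(z)\big]\le D(p\|q).$$

A term with $q(z)>0$ equals $q(z)\phi_B(p(z)/q(z))$, and a term with $q(z)=0$ equals $p(z)\log B$. By (7),

$$D_B(p_i\|q)=1+\log B-BF_i. \tag{11}$$

Choose any representatives $i_j\in S_j$ for $j\in[m]$, and a prior $\pi$ for them as in (2). Put $\bar p=\sum_j\pi_jp_{i_j}$ and $a_j=\log(p_{i_j}/\bar p)\le\log B$. We take $a_j=0$ where $\bar p=0$, and read the value $-\infty$ as a limit. Since $\sum_j\pi_je^{a_j}=1$, separation gives

$$\frac\gamma2\le I_\pi=\sum_j\pi_j\sum_z\big[a_j(z)p_{i_j}(z)-(e^{a_j(z)}-1)q(z)\big]\le\max_jD_B(p_{i_j}\|q).$$

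The representatives were arbitrary, so some class $S_j$ consists entirely of indices with $D_B\ge\gamma/2$. Spared indices have $D_B\le\epsilon\le\gamma/4$. Now (11) gives (10), and the claim is proved.

Averaging (10) shows that every balanced labeling has some $A\in\mathcal A$ and $j\in[m]$ with

$$|A\cap S_0|-|A\cap S_j|\ge\frac{\nu\gamma}{8m}. \tag{12}$$

Arrange the indices in $\nu$ rows of length $m+1$, and label the rows by independent uniform permutations. For fixed $A$ and $j$, the left side of (12) is a sum of $\nu$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, (12) has probability at most $\exp(-\nu\gamma^2/(128m^2))$. These $m|\mathcal A|$ events cover all outcomes, so

$$\nu\le128\,m^2\gamma^{-2}\log(m|\mathcal A|).$$

The original configuration had size less than $(m+1)(\nu+1)$. With (9), this gives $\kappa_\delta\le\rho+3\delta$, and hence $\kappa_{\rm mis}\le\rho$. The first part of (3) now follows from Theorem 1 and the trivial inequality $C_{\text{m-mis}}\le C_{\text{a-str}}$.

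### B. Weak secrecy

By continuity of entropy, a code with semantic leakage at most $\lambda$ has $I(U;Z)\le\lambda\log|\mathcal Z_n|+\log2$. Hence $C_{\text{m-sem}}\le C_{\text{a-weak}}$.

For the other inequality, fix $\delta>0$ and suppose that $\rho+3\delta<R<C_{\text{a-weak}}$. Let $0<\eta<1/2$. For large $n$, take a code with $e^{nR}\le M\le2e^{c_0n}$ messages, average error at most $\eta$, and $I(U;Z)\le\eta\delta n$.

Form $\mathcal A$ from the functionals $\ell_u(\Lambda)=\sum_x\sum_{y\in\mathcal D_u}P_u(x)\Lambda(y,x)$. Put

$$B=e^{\delta n},\qquad K=\lceil B^2\eta^{-2}\log(M|\mathcal A|)\rceil.$$

By (9), $K\le e^{n(\rho+3\delta)}$ for large $n$. The sampling inequality and a union bound give $\lfloor M/K\rfloor$ disjoint $K$-sets $G$, each satisfying

$$\frac{|A\cap G|}K\ge\frac{|A|}M-\frac\eta B\qquad\text{for all }A\in\mathcal A. \tag{13}$$

Fix any attack. Let $p_u=P_uV$, let $q=P_{[M]}V$, and let $t_u(z)\le p_u(z)$ be the value of $\ell_u$ on the slice at $z$. Define

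$$g_u(z)=\min\{t_u(z),Bq(z)\}=\int_0^{Bq(z)}\mathbf 1\{t_u(z)>\tau\}\,d\tau.$$

A set in the subscript denotes the average over that set. Then $g_{[M]}\le q$. Since $g_u\ge t_u-(p_u-Bq)_+$ and $\phi(t)\ge(t-B)_+\log B$, we have

$$\sum_zg_{[M]}(z)\ge1-\eta-\frac{I(U;Z)}{\log B}\ge1-2\eta.$$

Integrating (13) over $\tau$ gives

$$P_GV\ge t_G\ge g_G\ge g_{[M]}-\eta q.$$

The function on the right lies below $q$ and has total mass at least $1-3\eta$. Therefore $P_GW(\mathcal D_G)\ge1-3\eta$ and $\mathrm{SD}(P_GV,q)\le3\eta$.

The grouped code thus has maximal error at most $3\eta$ and semantic leakage at most $6\eta$ under every attack. Since $\eta$ is arbitrary, $C_{\text{m-sem}}\ge R-\rho-3\delta$. Let $R\uparrow C_{\text{a-weak}}$ and $\delta\downarrow0$. ∎
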